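# Pseudo-Monotonicity up to a Square-Integrable Defect in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The existence theorems of Cottle and Yao for variational inequalities and complementarity problems in a real Hilbert space are extended to hemicontinuous mappings that violate pseudo-monotonicity. The violation at a pair $x,y$ may be as large as the residual of the problem at $x$ times $\varphi(\|x-y\|^2/2)$, where $\varphi$ is continuous, concave, nondecreasing, and zero at the origin. On a nonempty closed convex set contained in a ball of radius $R$, a solution exists if $\int_0^{R^2}\varphi'(s)^2\,ds<1$. If the integral over $(0,\infty)$ is less than one, solvability on an unbounded set is equivalent to a boundary condition. The result for bounded sets also holds for demicontinuous mappings under a weaker, sequential form of the hypothesis. For that form, the constant one cannot be increased, whatever the shape of $\varphi$. For the two-point form, it is optimal up to an absolute factor.

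**Key Words.** Nonlinear complementarity problems, variational inequality problems, relaxed pseudo-monotone mappings, residuals, retractions onto the sphere.

## 1. Introduction

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:K\to H$. The variational inequality problem (VIP) asks for $\bar x\in K$ with

$$\langle x-\bar x,f(\bar x)\rangle\ge0,\qquad\text{for all }x\in K.$$

When $K$ is a cone with dual cone $K^*$, this is the nonlinear complementarity problem (NCP) of Karamardian (Ref. 1): find $\bar x\in K$ with

$$f(\bar x)\in K^*\quad\text{and}\quad\langle\bar x,f(\bar x)\rangle=0.$$

Cottle and Yao (Ref. 2) studied mappings that are continuous on finite-dimensional subspaces and pseudo-monotone in the sense of Ref. 3. They proved that the VIP is then solvable on bounded sets, and they characterized solvability on unbounded sets by boundary conditions. Their results were carried over to Banach spaces and to quasimonotone mappings in Refs. 4–6, and the boundary conditions were refined in Refs. 7–9. These extensions keep an exact sign condition on pairs of points.

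Sign conditions with an error term have also been considered. The existence theorems known to us require that $K$ be norm compact (Ref. 10), that the error term have a suitable weak semicontinuity (Ref. 11), or that it be measured in a compact seminorm, as in Dubinskii's theory (see Ref. 12). The topological theory of Refs. 13–14 requires an exact sign along weakly convergent sequences. The recent surjectivity theorems of Ref. 15 presuppose a zero of the mapping.

Our aim is to determine how large an error, measured in the norm of $H$, the theorems of Ref. 2 can tolerate. Let $N_K(x)$ be the normal cone to $K$ at $x$, and define the residual

$$r(x)=\operatorname{dist}\bigl(0,f(x)+N_K(x)\bigr).$$

A *gauge* is a continuous, concave, nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$. We call $f$ *$\varphi$-pseudo-monotone* if, for all $x,y\in K$,

$$\langle x-y,f(y)\rangle\ge0\quad\text{implies}\quad\langle x-y,f(x)\rangle\ge-r(x)\,\varphi(\|x-y\|^2/2).\tag{1}$$

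For $\varphi=0$, this is pseudo-monotonicity. Like pseudo-monotonicity, (1) is unaffected when $f$ is multiplied by a positive function. The decisive quantity is

$$I_R(\varphi)=\Bigl(\int_0^{R^2}\varphi'(s)^2\,ds\Bigr)^{1/2},\qquad 0<R\le\infty.\tag{2}$$

In Section 2, we prove that the VIP is solvable if $f$ is hemicontinuous and $\varphi$-pseudo-monotone, $K$ lies in a ball of radius $R$, and $I_R(\varphi)<1$. This follows from a theorem with a weaker, sequential hypothesis. When $I_\infty(\varphi)<1$, we also obtain necessary and sufficient conditions on unbounded sets. Section 3 treats the NCP. In Section 4, we show that the threshold is exact for the sequential hypothesis and exact up to an absolute factor for (1). We also show that the new class of mappings lies outside the earlier ones. Two applications are given in Section 5. Only single-valued mappings in Hilbert space are considered.

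## 2. Existence Results for Variational Inequalities

For a convex set $B\subset K$, we write VIP$(B)$ for the problem with $B$ in place of $K$. If $B$ is closed, $r_B$ denotes its residual and $\partial_K(B)$ its boundary relative to $K$. Clearly $r(x)\le\|f(x)\|$, and $r(x)=0$ exactly when $x$ solves VIP$(K)$. By Moreau's decomposition,

$$r(x)=\sup\bigl(\{0\}\cup\{\langle x-y,f(x)\rangle/\|x-y\| : y\in K,\ y\ne x\}\bigr).\tag{3}$$

A gauge is the integral of its nonincreasing derivative, so

$$\varphi(s)\le\varphi(a)+\sqrt s\,\Bigl(\int_a^s\varphi'^2\Bigr)^{1/2},\qquad 0\le a\le s.\tag{4}$$

Hence $\varphi(s)=o(\sqrt s)$ as $s\to0$ if some $I_R(\varphi)$ is finite, and also as $s\to\infty$ if $I_\infty(\varphi)$ is finite.

The mapping $f$ is *demicontinuous* if it is norm-to-weak continuous. It is *hemicontinuous* if its restriction to each segment is weakly continuous. Continuity on finite-dimensional subspaces implies hemicontinuity. It is *quasimonotone* if $\langle y-x,f(x)\rangle$ and $\langle x-y,f(y)\rangle$ are never both positive.

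We say that $f$ has *defect at most $\varphi$* if

$$\limsup_{n\to\infty}\frac{\langle x-x_n,w_n\rangle}{\|w_n\|}\le\varphi(d^2)\tag{5}$$

whenever $x_n\in K$, $x_n\rightharpoonup x$, $\|x_n-x\|\to d$, and $0\ne w_n\in f(x_n)+N_K(x_n)$.

Finally, $f$ has the *transfer property* if the following holds. Whenever $x,z\in K$ and $\langle z-x,f(x)\rangle<0$, there exist $y\in[x,z]$ and $\delta>0$ such that

$$\langle y-x',f(x')\rangle<0,\qquad\text{for all }x'\in K\text{ with }\|x'-x\|<\delta.$$

This is a variant of the transfer continuity of Ref. 16. It passes to closed convex subsets of $K$.

We use the following form of the multiplier rule (Ref. 17, Section 8.3). Let $F,G$ be real convex functions on a convex set $D$, with $G<0$ somewhere, and let $x$ minimize $F$ on $\{G\le0\}$. Then there is $\beta\ge0$ such that $\beta G(x)=0$ and $x$ minimizes $F+\beta G$ on $D$.

**Lemma 2.1.** Suppose that, for all $x,y\in K$, at least one of the inequalities

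$$\langle y-x,f(x)\rangle\le r(x)\varphi(\|x-y\|^2/2),\qquad\langle x-y,f(y)\rangle\le r(y)\varphi(\|x-y\|^2/2)\tag{6}$$

holds. Then $f$ has defect at most $\varphi$. This applies to $\varphi$-pseudo-monotone mappings and to quasimonotone mappings.

**Proof.** Suppose that (5) fails, and put $a_n=w_n/\|w_n\|$. Passing to a subsequence, we may assume that $a_n$ converges weakly and that $\langle x-x_n,a_n\rangle\to m>\varphi(d^2)$. Then

$$\lim_n\lim_k\langle x_k-x_n,a_n\rangle=\lim_n\lim_k\langle x_n-x_k,a_k\rangle=m,\qquad\lim_n\lim_k\|x_n-x_k\|^2=2d^2.$$

So, for some $n$ and $k$, both inner products exceed $\varphi(\|x_n-x_k\|^2/2)$. Now

$$\langle x_k-x_n,f(x_n)\rangle\ge\langle x_k-x_n,w_n\rangle,\qquad\|w_n\|\ge r(x_n),$$

and likewise with $n$ and $k$ interchanged. Thus both inequalities (6) fail for $x_n,x_k$, a contradiction. The last assertion follows from the definitions. $\square$

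**Lemma 2.2.** The mapping $f$ has the transfer property under each of the following conditions:

(i) $f$ is demicontinuous;

(ii) $f$ is hemicontinuous and $\varphi$-pseudo-monotone, and $I_R(\varphi)<\infty$ for some $R$.

**Proof.** In case (i), the function $x'\mapsto\langle z-x',f(x')\rangle$ is continuous, and we take $y=z$.

In case (ii), let $y=x+t(z-x)$. The mapping $f$ is bounded on $[x,z]$, since the image of this segment is weakly compact. For small $t>0$, we have

$$\langle y-x,f(y)\rangle<-\|f(y)\|\,\varphi(\|y-x\|^2/2).$$

Indeed, after division by $t$, the left side tends to $\langle z-x,f(x)\rangle<0$, and the right side tends to zero by (4). Fix such a $y$. The inequality persists when $x$ is replaced by a nearby point $x'$. Since $r(y)\le\|f(y)\|$, (1) forces $\langle y-x',f(x')\rangle<0$. $\square$

**Lemma 2.3.** Let $f$ have the transfer property.

(i) VIP$(C)$ is solvable for every nonempty compact convex set $C\subset K$.

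(ii) There is a closed separable subspace $E$ of $H$ with the following property. Let $x\in K\cap E$, $g\in E$, and $\gamma\ge\langle x,g\rangle$. If $\langle y-x,f(x)\rangle\ge0$ for all $y\in K\cap E$ with $\langle y,g\rangle<\gamma$, then the same holds for all $y\in K$ with $\langle y,g\rangle<\gamma$.

**Proof.** (i) Suppose not. Then there are a finite open cover $(U_i)$ of $C$ and points $y_i\in C$ with $\langle y_i-x,f(x)\rangle<0$ on $U_i$. Let $(\psi_i)$ be a subordinate partition of unity. Brouwer's theorem gives a point $x=\sum_i\psi_i(x)y_i$, and then

$$0=\sum_i\psi_i(x)\langle y_i-x,f(x)\rangle<0.$$

(ii) Let $u,e\in H$, and let $\gamma'$ and $\varepsilon>0$ be rational. Say that $y\in K$ *serves* $(u,e,\gamma',\varepsilon)$ if $\langle y,e\rangle+\varepsilon\|y\|<\gamma'$ and

$$\langle y-x',f(x')\rangle<0,\qquad\text{for all }x'\in K\text{ with }\|x'-u\|<\varepsilon.$$

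Construct countable rational subspaces $G_0=\{0\}\subset G_1\subset\cdots$ such that $G_{j+1}$ contains a serving point for every quadruple with $u,e\in G_j$ that has one. Let $E$ be the closure of their union.

Let $x,g,\gamma$ be as stated, and suppose that $z\in K$ satisfies $\langle z,g\rangle<\gamma$ and $\langle z-x,f(x)\rangle<0$. Take $y_0\in[x,z]$ and $\delta$ from the transfer property. Since $y_0\ne x$, we have $\langle y_0,g\rangle<\gamma$. Choose rationals $\gamma'$ and $\varepsilon$ with

$$0<2\varepsilon\le\delta,\qquad\langle y_0,g\rangle+2\varepsilon\|y_0\|<\gamma'<\gamma,$$

and choose $u,e\in\bigcup_jG_j$ with $\|u-x\|<\varepsilon$ and $\|e-g\|<\varepsilon$. Then $y_0$ serves $(u,e,\gamma',\varepsilon)$, and so does some $y\in K\cap E$. This point satisfies $\langle y,g\rangle<\gamma$ and $\langle y-x,f(x)\rangle<0$, contrary to the hypothesis. $\square$

For the next lemma, suppose that $0\in K$ and that $\|x\|\le R$ on $K$. Let $E$ be a closed separable subspace. Choose finite-dimensional subspaces $E_0=\{0\}\subset E_1\subset\cdots$ of $E$ such that $\bigcup_nE_n$ is dense in $E$ and $K\cap\bigcup_nE_n$ is dense in $K\cap E$. Let $P_n$ be the orthogonal projection onto $E_n$, and put $Q_n=I-P_n$.

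**Lemma 2.4.** Let $f$ have defect at most $\varphi$. For every integer $m\ge0$ and every $\varepsilon>0$, there is $M>m$ with the following property. For each $x\in K\cap E$, there is an integer $n\in(m,M]$ such that

$$\operatorname{dist}(P_nx,K\cap E_n)\le\varepsilon,\tag{7}$$

$$-\langle Q_nx,w\rangle\le\|w\|\bigl(\varphi(\|Q_nx\|^2)+\varepsilon\bigr),\qquad\text{for all }w\in f(x)+N_K(x).\tag{8}$$

**Proof.** Choose $\delta\in(0,\varepsilon/3)$ such that

$$\varphi((t+2\delta)^2)+2\delta<\varphi(t^2)+\varepsilon,\qquad\text{for all }t\in[0,R].$$

We claim that, for each $l$, there is $n>l$ such that (7) and (8) hold for all $x\in K\cap E$ with $\|(P_n-P_l)x\|\le\delta$.

Otherwise, there is a counterexample $x_n$ for each $n>l$. Along a subsequence,

$$x_n\rightharpoonup x\in K\cap E,\qquad\|x_n-x\|\to d,\qquad\|Q_nx_n\|\to t.$$

We have $P_lx_n\to P_lx$ and $P_nx_n\rightharpoonup x$. Hence $\|x-P_lx\|\le\delta$, and therefore

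$$\limsup\|P_nx_n-x\|\le2\delta.$$

Since $\operatorname{dist}(x,K\cap E_n)\to0$, (7) holds for $x_n$ when $n$ is large. So (8) fails for some $w_n\ne0$. From $x_n-x=Q_nx_n+(P_nx_n-x)$ and (5), we get $d\le t+2\delta$ and

$$\varphi(t^2)+\varepsilon\le\limsup\frac{-\langle Q_nx_n,w_n\rangle}{\|w_n\|}\le\varphi(d^2)+2\delta.$$

This contradicts the choice of $\delta$ and proves the claim.

Apply the claim repeatedly to obtain $m=l_0<l_1<\dots<l_J=M$, with $J\ge R^2/\delta^2$. For $x\in K\cap E$,

$$\sum_{i=1}^J\|(P_{l_i}-P_{l_{i-1}})x\|^2\le R^2.$$

Some term is at most $\delta^2$, and we take the corresponding $n=l_i$. $\square$

**Lemma 2.5.** Let $0<\lambda_0\le\lambda_1\le\cdots$, and let $R^2\ge s_0\ge s_1\ge\cdots$ with $s_k\to0$. Suppose that $I_R(\varphi)<\infty$, that $A\ge0$ and $\eta_k\ge0$, and that

$$\sum_{j\ge k}\lambda_j(s_j-s_{j+1})\le A\varphi(s_k)+\eta_k,\qquad\text{for all }k.\tag{9}$$

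Then

$$\Bigl(\sum_j\lambda_j^2(s_j-s_{j+1})\Bigr)^{1/2}\le A\,I_R(\varphi)+\Bigl(\sum_k\lambda_k\eta_k\Bigr)^{1/2}.$$

**Proof.** Fix $N$, and put $\mu_j=\lambda_{\min(j,N)}$ and $\mu_{-1}=0$. Let

$$S=\sum_j\mu_j^2(s_j-s_{j+1})<\infty,\qquad\eta=\sum_k\lambda_k\eta_k.$$

Multiply (9) by $\mu_k-\mu_{k-1}\in[0,\lambda_k]$ and sum over $k\le N$. Since $\mu_j\le\lambda_j$, the Cauchy–Schwarz inequality gives

$$S\le A\sum_j\mu_j\int_{s_{j+1}}^{s_j}\varphi'+\eta\le A\,I_R(\varphi)\sqrt S+\eta.$$

Hence $\sqrt S\le A\,I_R(\varphi)+\sqrt\eta$. Now let $N\to\infty$. $\square$

We can now prove the main theorem. The proof constructs a compact convex subset of $K$ on which every solution solves the whole problem.

**Theorem 2.1.** Let $K$ be a nonempty closed convex subset of $H$ contained in a closed ball of radius $R$. Let $f:K\to H$ have the transfer property and defect at most $\varphi$. If $I_R(\varphi)<1$, then VIP$(K)$ has a solution.

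**Proof.** Replace the center of the ball by its projection onto $K$, and translate. We may then assume that $0\in K$ and that $\|x\|\le R$ on $K$. Take $E$ from Lemma 2.3(ii), and let $E_n,P_n,Q_n$ be as above.

*Step 1. The compact set.* Put $\kappa=I_R(\varphi)$, and fix $q>1$ with $q\kappa<1$. Let

$$\lambda_k=q^k,\qquad\varepsilon_k=2^{-k-1}\lambda_k^{-2},\qquad k\ge0,$$

so that $\sum_k\lambda_k\varepsilon_k\le\sum_k\lambda_k^2\varepsilon_k=1$. Let $m_0=0$, and let $m_{k+1}$ be the integer $M$ of Lemma 2.4 for $m=m_k$ and $\varepsilon=\varepsilon_k$.

Put $D_n=P_n-P_{n-1}$, and put $\ell_n=\lambda_k$ for $m_k<n\le m_{k+1}$. On the subspace

$$V=\Bigl\{x\in E:\sum_n\ell_n\|D_nx\|^2<\infty\Bigr\},$$

define

$$a(x,y)=\sum_n\ell_n\langle D_nx,D_ny\rangle.$$

The set $K\cap V$ is dense in $K\cap E$. Since $q\kappa<1$, the numbers $t\ge0$ satisfying $t\le R+q(\kappa t+\sqrt t)$ have an upper bound $\Lambda_0$. Fix $c>R\Lambda_0$, and let

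$$C=\{x\in K\cap V: a(x,x)\le c\}.$$

This set is closed and convex, and it contains $0$. It is compact, because $\|Q_{m_k}x\|^2\le c/\lambda_k$ on $C$. By Lemma 2.3(i), VIP$(C)$ has a solution $x$. We show that $x$ solves VIP$(K)$.

The multiplier rule on $K\cap V$ gives $\beta\ge0$ such that $\beta(c-a(x,x))=0$ and

$$\langle y-x,f(x)\rangle+\beta\,a(x,y-x)\ge0,\qquad\text{for all }y\in K\cap V.\tag{10}$$

If $\beta=0$, then $x$ solves VIP$(K\cap E)$ by density. Lemma 2.3(ii), with $g=0$ and $\gamma=1$, then completes the proof. So assume that $\beta>0$, and hence that $a(x,x)=c$.

*Step 2. A tail estimate.* For each $k$, let $n_k\in(m_k,m_{k+1}]$ be the integer that Lemma 2.4 provides for $x$. Put

$$z_k=Q_{n_k}x,\qquad s_k=\|z_k\|^2,\qquad\Lambda=\Bigl(\sum_n\ell_n^2\|D_nx\|^2\Bigr)^{1/2}\in[0,\infty].$$

We have $\ell_n=1$ for $n\le n_0$, and $\lambda_j\le\ell_n\le q\lambda_j$ for $n_j<n\le n_{j+1}$. Therefore,

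$$\sum_{j\ge k}\lambda_j(s_j-s_{j+1})\le a(x,z_k),\qquad\Lambda\le R+q\Bigl(\sum_j\lambda_j^2(s_j-s_{j+1})\Bigr)^{1/2}.$$

By Lemma 2.5, if $A,\eta_k\ge0$ and $a(x,z_k)\le A\varphi(s_k)+\eta_k$ for all $k$, then

$$\Lambda\le R+q\Bigl(A\kappa+\Bigl(\sum_k\lambda_k\eta_k\Bigr)^{1/2}\Bigr).\tag{11}$$

*Step 3. The number $\Lambda$ is finite.* By (7), there is $y_k\in K\cap E_{n_k}$ such that $e_k=y_k-P_{n_k}x$ has norm at most $\varepsilon_k$. Then

$$y_k-x=e_k-z_k,\qquad a(x,e_k)\le R\lambda_k\varepsilon_k.$$

Use (10) with $y=y_k$, and (8) with $w=f(x)$. This gives

$$\beta\,a(x,z_k)\le\|f(x)\|\bigl(\varphi(s_k)+2\varepsilon_k\bigr)+\beta R\lambda_k\varepsilon_k.$$

Thus (11) applies with $A=\|f(x)\|/\beta$ and $\eta_k=(2A+R\lambda_k)\varepsilon_k$. Since $\sum_k\lambda_k\eta_k\le2A+R$, we obtain $\Lambda<\infty$.

*Step 4. Conclusion.* By Step 3, $g=\sum_n\ell_nD_nx$ belongs to $E$. It satisfies $\|g\|=\Lambda$ and $a(x,y)=\langle y,g\rangle$ for $y\in V$. In particular, $\langle x,g\rangle=c$. By (10) and density,

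$$\langle y-x,f(x)\rangle\ge\beta(c-\langle y,g\rangle),\qquad\text{for all }y\in K\cap E.$$

Lemma 2.3(ii) now shows that $\langle y-x,f(x)\rangle\ge0$ for all $y\in K$ with $\langle y,g\rangle<c$. The same holds when $\langle y,g\rangle=c$, as one sees by applying it to $ty$ and letting $t\uparrow1$.

The multiplier rule on $K$ gives $\beta'\ge0$ such that

$$-\beta'g\in f(x)+N_K(x).$$

Suppose that $\beta'>0$. Then (8) with $w=-\beta'g$ yields

$$a(x,z_k)=\langle z_k,g\rangle\le\Lambda\varphi(s_k)+\Lambda\varepsilon_k.$$

By (11), $\Lambda\le R+q(\kappa\Lambda+\sqrt\Lambda)$, so that $\Lambda\le\Lambda_0$. Hence

$$c=\langle x,g\rangle\le R\Lambda_0<c,$$

which is impossible. Therefore $\beta'=0$, and $x$ solves VIP$(K)$. $\square$

Lemmas 2.1 and 2.2 give the following consequence.

**Corollary 2.1.** Let $K$ be a nonempty closed convex set contained in a closed ball of radius $R$, and let $I_R(\varphi)<1$. Then VIP$(K)$ is solvable under each of the following conditions:

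(i) $f$ is hemicontinuous and $\varphi$-pseudo-monotone;

(ii) $f$ is demicontinuous and has defect at most $\varphi$, as happens when every pair satisfies one of the inequalities (6).

**Remark 2.1.** The case $\varphi=0$ of (i) contains Ref. 2, Theorem 2.1. Part (ii) contains the existence theorem of Ref. 6 for demicontinuous single-valued mappings in Hilbert space. For a power gauge,

$$\varphi(s)=b\,s^{(1+\alpha)/2},\quad0<\alpha\le1,\qquad I_R(\varphi)=\frac{b(1+\alpha)R^\alpha}{2\sqrt\alpha}.$$

**Remark 2.2.** For a linear gauge, Theorem 2.1 is close in spirit to the classical device of adding a multiple of the identity to obtain a mapping of class $(S)_+$ (Ref. 14), and to the displacement estimates of Furi and Martelli (Ref. 18). That device is not available when $\varphi'$ is unbounded. Our form $a$ is an elliptic regularization in the manner of Browder and Ton (Ref. 19), with eigenspaces adapted to $f$. The pigeonhole step in Lemma 2.4 is borrowed from the blocking technique of Banach space theory (Ref. 20). Lemma 2.5 is a majorization inequality of Hardy–Littlewood–Pólya type.

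We turn to unbounded sets.

**Theorem 2.2.** Let $f$ have the transfer property and defect at most $\varphi$ on the closed convex set $K$. Suppose that $u\in K$, $R>0$, and $\mu\ge0$ satisfy $I_R(\varphi)^2+\mu^2<1$ and

$$\langle x-u,f(x)\rangle\ge-\mu R\,r(x),\qquad\text{for all }x\in K\text{ with }\|x-u\|=R.\tag{12}$$

Then VIP$(K)$ has a solution $\bar x$ with $\|\bar x-u\|\le R$.

**Proof.** Let $B=\{x\in K:\|x-u\|\le R\}$. Since $u\in K$ is interior to the ball, the sum rule for normal cones applies. Thus, for $x\in B$, every $w'\in f(x)+N_B(x)$ has the form

$$w'=w+\alpha(x-u)/R,\qquad w\in f(x)+N_K(x),\quad\alpha\ge0,$$

with $\alpha=0$ unless $\|x-u\|=R$. In the latter case,

$$\langle x-u,w\rangle\ge\langle x-u,f(x)\rangle\ge-\mu R\|w\|.$$

In both cases,

$$\|w'\|^2\ge\|w\|^2-2\alpha\mu\|w\|+\alpha^2\ge(1-\mu^2)\|w\|^2.\tag{13}$$

Also, $\langle y-x,w'\rangle\le\langle y-x,w\rangle$ for all $y\in B$.

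Suppose that no point of $B$ solves VIP$(K)$, so that $w$ is never zero. The last two inequalities show that $f$, as a mapping on $B$, has defect at most $\varphi/\sqrt{1-\mu^2}$. By Theorem 2.1, we can have $w'=0$ at some point of $B$. This contradicts (13). $\square$

**Theorem 2.3.** Let $f$ be hemicontinuous and $\varphi$-pseudo-monotone on the closed convex set $K$, with $I_\infty(\varphi)<1$. Fix $\theta$ with $I_\infty(\varphi)<\theta<1$; if $\varphi=0$, the value $\theta=0$ is also allowed. Fix $\mu$ with $0<\mu<\sqrt{1-\theta^2}$. Then the following statements are equivalent:

(i) VIP$(K)$ has a solution.

(ii) There exist $u\in K$ and $R>0$ for which (12) holds.

(iii) There is a nonempty closed, bounded, convex set $B\subset K$ such that, for each $x\in\partial_K(B)$ with $r(x)>0$, some $u\in B$ satisfies

$$\langle x-u,f(x)\rangle>\theta\,r(x)\|x-u\|.$$

**Proof.**

(i) implies (ii). Let $u$ be a solution. By (1),

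$$\langle x-u,f(x)\rangle\ge-r(x)\varphi(R^2/2),\qquad\text{whenever }x\in K\text{ and }\|x-u\|=R.$$

By (4), $\varphi(R^2/2)\le\mu R$ for large $R$.

(ii) implies (iii). Let $B$ be as in the preceding proof. By (13), $r_B\ge\sqrt{1-\mu^2}\,r$ on $B$. Now apply (3) to $B$.

(iii) implies (i). Suppose that $r>0$ on $K$. Then $r_B>\theta r$ on $B$. On $\partial_K(B)$ this follows from (3), and elsewhere $r_B=r$. Consequently $f$, as a mapping on $B$, is $(\varphi/\theta)$-pseudo-monotone, or pseudo-monotone if $\varphi=0$. Corollary 2.1(i) gives a zero of $r_B$, a contradiction. $\square$

**Remark 2.3.** The weakest condition in Ref. 2, Theorem 2.2, is (v). It asks that each $x\in\partial_K(B)$ admit a point $u$ in the interior of $B$ relative to $K$ with $\langle x-u,f(x)\rangle\ge0$. If $r(x)>0$, move $u$ slightly toward a point $y\in K$ with $\langle x-y,f(x)\rangle>0$. This gives (iii) with $\theta=0$. Thus the existence assertions of that theorem are contained in the case $\varphi=\theta=0$ of Theorem 2.3.

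## 3. Existence Results for Complementarity Problems

In this section, $K$ is a closed convex cone. The VIP and the NCP then have the same solutions (Ref. 1, Lemma 3.1), and

$$r(x)=\operatorname{dist}\bigl(f(x),\{v\in K^*:\langle x,v\rangle=0\}\bigr).$$

The three theorems below extend the existence assertions of the theorems with the same numbers in Ref. 2.

**Theorem 3.1.** Let $f$ be hemicontinuous and $\varphi$-pseudo-monotone, with $I_\infty(\varphi)<1$. Let $\theta$ and $\mu$ be as in Theorem 2.3. Then solvability of the NCP is equivalent to each of the conditions (ii) and (iii) of that theorem.

**Proof.** This is Theorem 2.3 for a cone. $\square$

**Theorem 3.2.** Let $f$ have the transfer property and defect at most $\varphi$. Then the NCP is solvable under each of the following conditions:

(i) there are $R>0$ and $\mu\ge0$ such that $I_R(\varphi)^2+\mu^2<1$ and $\langle x,f(x)\rangle\ge-\mu R\,r(x)$ for all $x\in K$ with $\|x\|=R$;

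(ii) $I_\infty(\varphi)<1$, and $f$ is weakly coercive, that is, $\langle x,f(x)\rangle\to\infty$ as $\|x\|\to\infty$ in $K$.

**Proof.** Part (i) is Theorem 2.2 with $u=0$. Condition (ii) implies (i), with $\mu=0$ and $R$ large. $\square$

**Theorem 3.3.** Let $f$ be hemicontinuous and $\varphi$-pseudo-monotone, with $I_\infty(\varphi)<1$. If $f(u)\in\operatorname{int}(K^*)$ for some $u\in K$, then the NCP is solvable.

**Proof.** There is $b>0$ such that $\langle x,f(u)\rangle\ge b\|x\|$ on $K$. Hence $\langle x-u,f(u)\rangle\ge0$ whenever $x\in K$ and $R=\|x-u\|$ is large. By (1) and (4), condition (12) holds for any given $\mu>0$ once $R$ is large enough. Apply Theorem 3.1. $\square$

## 4. Sharpness of the Existence Results

Let $X=L^2(0,\infty)$. The unit sphere of $X$ is a Lipschitz retract of the closed unit ball (Refs. 21–22). Let $L$ be the Lipschitz constant of one such retraction, fixed from now on.

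**Theorem 4.1.** Let $\varphi$ be a gauge, and let $0<R<\infty$.

(i) Suppose that $I_R(\varphi)>1$, or that $\varphi(s)=s/R$. Then there are a nonempty closed convex set $K$, contained in a ball of radius $R$ in a separable Hilbert space, and a bounded continuous mapping $f$ with defect at most $\varphi$, such that VIP$(K)$ has no solution.

(ii) If $I_R(\varphi)>4L$, then $f$ can be chosen Lipschitz and $\varphi$-pseudo-monotone.

In both cases, $f$ extends to a weakly coercive mapping of the whole space that has the same properties and no zero.

**Proof.** Put $m=1$ in case (i) and $m=4L$ in case (ii). By monotone convergence, there is a step function below $\varphi'$ that takes positive values $p_1,\dots,p_J$ on consecutive intervals starting at $0$, of lengths $\sigma_1,\dots,\sigma_J$, and satisfies

$$\sum_j\sigma_j\le R^2,\qquad\sum_jp_j^2\sigma_j\ge m^2.$$

For $\varphi(s)=s/R$, take $J=1$, $p_1=1/R$, and $\sigma_1=R^2$. For all $s_j\ge0$,

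$$\sum_jp_j\min(s_j,\sigma_j)\le\varphi\Bigl(\sum_js_j\Bigr).\tag{14}$$

Indeed, the left side is at most the integral of the nonincreasing function $\varphi'$ over a set of measure at most $\sum_js_j$.

Let $\rho:X\to X$ be continuous, with $\|\rho(x)\|=1$ for all $x$ and $\rho(x)=x/\|x\|$ for $\|x\|\ge1$. On $H=X^J$, define

$$f(x)_j=p_j\sqrt{\sigma_j}\,\rho\bigl(x_j/\sqrt{\sigma_j}\bigr).\tag{15}$$

This mapping is weakly coercive, since

$$\langle x,f(x)\rangle\ge\sum_j\bigl(p_j\sqrt{\sigma_j}\,\|x_j\|-2p_j\sigma_j\bigr).$$

Let $K$ be either $H$ or the set $\{x:\|x_j\|^2\le\sigma_j\text{ for all }j\}$, which lies in the ball of radius $R$. The $j$th component of any vector in $N_K(x)$ is a nonnegative multiple of $f(x)_j$. Hence $r(x)=\|f(x)\|\ge m$, and there is no solution. It remains to choose $\rho$.

(i) Let $U_t$ be the right shift by $t$ on $X$. For $\|x\|\le1$, put

$$\rho(x)=\mathbf 1_{(0,t)}+U_tx,\qquad t=1-\|x\|^2.$$

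This is a continuous retraction of the ball onto the sphere. We extend it by $x/\|x\|$ outside the ball. We claim that, if $x_n\rightharpoonup x$ and $\|x_n-x\|\to d$, then

$$\limsup\langle x-x_n,\rho(x_n)\rangle\le\min(d^2,1).$$

By passing to subsequences, we need only consider two cases. If all $\|x_n\|\ge1$, the inner product is at most $\|x\|-\|x_n\|$, whose upper limit is nonpositive. If all $\|x_n\|\le1$, then $\|x_n\|^2\to\|x\|^2+d^2$. Hence $d\le1$, and $t_n=1-\|x_n\|^2$ converges. It follows that $\rho(x_n)-U_{t_n}(x_n-x)$ converges in norm, so the upper limit is at most $d^2$. This proves the claim.

Now let $x_n\rightharpoonup x$ in $K$ with $\|x_n-x\|\to d$. We may assume that the $j$th components of $x_n-x$ have norms tending to $d_j$. By the claim and (14),

$$\limsup\langle x-x_n,f(x_n)\rangle\le\sum_jp_j\min(d_j^2,\sigma_j)\le\varphi(d^2).$$

Every $w_n\in f(x_n)+N_K(x_n)$ satisfies $\|w_n\|\ge1$ and $\langle x-x_n,w_n\rangle\le\langle x-x_n,f(x_n)\rangle$. Thus (5) holds.

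(ii) Let $\pi$ be the projection onto the unit ball, and let $\rho$ be $\pi$ followed by the Lipschitz retraction. The vector $x-\pi x$ is a nonnegative multiple of $\rho(x)$, and $\langle\rho(x),\rho(x)-\rho(y)\rangle\ge0$. The same is true with $x$ and $y$ interchanged. Hence

$$\langle x-y,\rho(x)-\rho(y)\rangle\ge\langle\pi x-\pi y,\rho(x)-\rho(y)\rangle\ge-L\min(\|x-y\|^2,4).$$

In particular,

$$\langle x-y,\rho(x)-\rho(y)\rangle\ge-4L\min(\|x-y\|^2/2,1).\tag{16}$$

By (14)–(16),

$$\langle x-y,f(x)-f(y)\rangle\ge-4L\,\varphi(\|x-y\|^2/2).$$

Since $r\ge4L$, this implies (1). $\square$

**Remark 4.1.** The retraction in (i) is modeled on those of Wośko (Ref. 23) and of Caponetti, Trombetta, and Trombetta (Ref. 24). We do not know the best constant for (1). Nor do we settle the case $I_R(\varphi)=1$ for general nonlinear gauges.

**Corollary 4.1.** For a gauge $\varphi$, the following statements are equivalent:

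(i) $\varphi'$ is square integrable near $0$.

(ii) There is $R>0$ such that, in every real Hilbert space, the VIP is solvable for every hemicontinuous $\varphi$-pseudo-monotone mapping on a nonempty closed convex set contained in a ball of radius $R$.

**Proof.** If (i) holds, then $I_R(\varphi)\to0$ as $R\to0$, and Corollary 2.1 applies. Otherwise, $I_R(\varphi)=\infty$ for every $R$, and Theorem 4.1(ii) applies. $\square$

In particular, the right side of (1) cannot be replaced by $-\varepsilon r(x)\|x-y\|$, however small $\varepsilon>0$ may be.

In the next two examples, $K=H=\mathbb R\times X$, points are written $z=(t,x)$, and $\rho$ is the Lipschitz mapping in (16). The first example shows that the class of mappings in Theorem 2.3 is strictly larger than before.

**Example 4.1.** Let $0<\delta<\varepsilon<1/(1+4L)$, and define

$$f(z)=z+\varepsilon\|z\|\,\bigl(0,\rho(x/\delta)\bigr),\qquad\varphi(s)=\frac{4\varepsilon L}{(1-\varepsilon)\delta}\min(s,\delta^2).$$

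Then $I_\infty(\varphi)=4\varepsilon L/(1-\varepsilon)<1$, and $r(z)\ge(1-\varepsilon)\|z\|$. Since $z\mapsto z/\|z\|$ is monotone, (16) gives, for nonzero $z$ and $z'$,

$$\Bigl\langle z-z',\frac{f(z)}{\|z\|}-\frac{f(z')}{\|z'\|}\Bigr\rangle\ge-(1-\varepsilon)\,\varphi(\|z-z'\|^2/2).$$

This implies (1) for such pairs. For pairs containing $0$, (1) follows from $\langle z,f(z)\rangle\ge0$ and $f(0)=0$. So $f$ satisfies the hypotheses of Theorem 2.3.

On the set $B=\{(1,x):\|x\|\le\delta\}$, the second component of $f$ never vanishes, and it is a positive multiple of $x$ when $\|x\|=\delta$. Hence VIP$(B)$ has no solution. The mapping $f$ is continuous, and it is bounded on bounded sets. By the existence theorems of Refs. 2, 6, and 13, it is therefore not pseudo-monotone in the sense of Karamardian or of Brézis, not quasimonotone, and not of class $(S)_+$. No continuous rescaling of $f$ by a bounded positive function belongs to these classes either.

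The second example shows that the margin $\theta$ in Theorem 2.3 cannot be dropped when $\varphi\ne0$.

**Example 4.2.** Let $f(z)=(M,\rho(x))$, with $M>0$. By (16), $f$ is $\varphi$-pseudo-monotone for

$$\varphi(s)=(4L/M)\min(s,1),$$

and $I_\infty(\varphi)=4L/M$ is as small as we wish. Clearly $f$ has no zero.

If $f(z)=-\lambda z$ with $\lambda>0$, then $\|x\|<1$ and $|t|=M\|x\|$. So, for $R^2>1+M^2$, no point $z$ with $\|z\|=R$ solves the VIP on the ball of radius $R$. Each such $z$ therefore admits $u$ with $\|u\|<R$ and $\langle z-u,f(z)\rangle>0$. Thus condition (iii) of Ref. 2, Theorem 2.2, holds, although there is no solution.

## 5. Some Applications

Let $K$ be a closed convex cone, and let $L_1,L_2:K\to H$. The NCP for

$$T(x)=x-L_1(x)+L_2(x)$$

was studied by Isac and Théra (Ref. 25) in connection with elastic plates. It is treated in Ref. 2, Section 4, for pseudo-monotone $T$. Put $F=L_1-L_2$, let $\Pi_K$ be the projection onto $K$, and let

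$$e(x)=\|x-\Pi_KF(x)\|.$$

The next result expresses the tolerance through this explicit quantity.

**Theorem 5.1.** Let $F$ be demicontinuous, and suppose that, for all $x,y\in K$,

$$\langle x-y,F(x)-F(y)\rangle\le\|x-y\|^2+\bigl(e(x)+e(y)\bigr)\varphi(\|x-y\|^2/2).\tag{17}$$

If $I_R(\varphi)<1$ and $\langle x,T(x)\rangle\ge0$ for all $x\in K$ with $\|x\|=R$, then the NCP for $T$ has a solution.

**Proof.** For $\nu\in N_K(x)$, we have $x=\Pi_K(x+\nu)$. Since $\Pi_K$ is nonexpansive, $e(x)\le\|T(x)+\nu\|$. Hence $e(x)\le r(x)$, where $r$ is the residual of $T$. By (17),

$$\langle y-x,T(x)\rangle+\langle x-y,T(y)\rangle\le\bigl(r(x)+r(y)\bigr)\varphi(\|x-y\|^2/2).$$

So one of the inequalities (6) holds for $T$. Now apply Lemmas 2.1 and 2.2 and Theorem 3.2(i). $\square$

The same argument gives a fixed-point theorem. For $\varepsilon=0$, it is the Browder–Göhde–Kirk theorem in Hilbert space.

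**Theorem 5.2.** Let $K$ be a nonempty closed convex set contained in a closed ball of radius $R$. Let $0<\alpha\le1$ and $0\le\varepsilon<\sqrt\alpha/2$. Suppose that $F:K\to K$ is demicontinuous and that, for all $x,y\in K$,

$$\|F(x)-F(y)\|\le\|x-y\|+\varepsilon\bigl(\|x-y\|/R\bigr)^\alpha\bigl(\|x-F(x)\|+\|y-F(y)\|\bigr).$$

Then $F$ has a fixed point.

**Proof.** Here $e(x)=\|x-F(x)\|$, and (17) holds with

$$\varphi(s)=\varepsilon R^{-\alpha}(2s)^{(1+\alpha)/2}.$$

By Remark 2.1, $I_R(\varphi)\le2\varepsilon/\sqrt\alpha<1$. As in the preceding proof, every pair satisfies one of the inequalities (6) for $I-F$. Corollary 2.1(ii) gives a point $x$ with $r(x)=0$, and then $e(x)=0$. $\square$
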